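# Sensor Selection under Asymmetric Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which $k$ of $n$ sensors should be read in order to predict the average of all readings, when the readings are adversarial subject to constraints $x_j-x_i\le d(i,j)$. For symmetric $d$, Das and Kempe showed that this is the $k$-median problem, and they asked whether good approximation algorithms exist for asymmetric $d$. The asymmetric problem includes the integration of monotone functions on any finite partial order. Its objective is not a sum of distances, and adaptivity can reduce its error by a factor of order $k$.

We prove that one linear program determines the optimal adaptive error up to an absolute constant, for every asymmetric distance and every $k$. A polynomial-time algorithm attains this error with $k$ readings taken in two rounds. A fixed set of $(1+\varepsilon)k$ sensors attains it within a factor $O(1/\varepsilon)$, and this tradeoff is tight. For the best fixed set of $k$ sensors, we give an $O(\log k)$-approximation. The main tool is a spectral rounding method, in which the fractional number of open sensors bounds the number of slow modes of a random walk.

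## 1 Introduction

A sensor network can save energy by reading a few sensors and inferring an aggregate from known relations among the measurements. Many such relations have a direction. The water level falls along a river, and a shaded location is never warmer than an exposed one next to it. We can express this knowledge by constraints $x_j-x_i\le d(i,j)$, where $d(i,j)$ and $d(j,i)$ may differ.

Das and Kempe [9] introduced worst-case sensor selection for symmetric distances. They showed that an adversary does best by revealing identical readings. The error for the average is then the average distance to the selected set, so $k$-median algorithms apply. The asymmetric case is the first open question in their paper.

A chain shows what changes. Suppose that all we know is
$$x_1\le x_2\le\dots\le x_n\le x_1+1. \tag{1}$$
For large $n$, evenly spaced sensors give error about $1/(2k)$, while consecutive sensors give error about $1/2$. Yet all round-trip distances equal 1, so symmetrizing cannot distinguish the two choices. The adversary's best readings depend on the selected set, and an algorithm can profit from seeing some readings before choosing the others.

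Let $E_k$ be the least worst-case error of a fixed set of $k$ sensors. Let $E_k^{\rm ad}\le E_k$ be the least error of a deterministic strategy that chooses $k$ sensors one at a time. We obtain the following results, all by deterministic polynomial-time algorithms.

1. The value of an explicit linear program is $\Theta(E_k^{\rm ad})$. Two rounds with $k$ readings in total achieve error $O(E_k^{\rm ad})$ (Theorem 4.3).

2. A fixed set of $(1+\varepsilon)k$ sensors achieves error $O(E_k^{\rm ad}/\varepsilon)$. The factor $1/\varepsilon$ is necessary (Theorem 4.4).

3. A fixed set of $k$ sensors achieves error $O(E_k\log(k+1))$ (Theorem 4.7).

The constants are independent of $n$, $k$, the distances, and the weights in the average.

**Remark 1.1** *The directed $k$-median objective $\sum_i\mu_i\min_{s\in S}d(i,s)$ encodes Set Cover. Unless P = NP, it has no finite approximation ratio, even with $O(k)$ centers. Our problem is better behaved because a prediction needs both upper and lower bounds, and the two combine into a circulation.*

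### 1.1 Related Work

The symmetric result of [9] corresponds to the classical equivalence between Lipschitz quadrature and quantization; see Dereich et al. [12]. Das and Kempe later studied a single random sample [10], again for symmetric distances. We know of no earlier approximation algorithm for the asymmetric problem.

For deterministic integration over a symmetric convex class, adaptivity does not help. Without symmetry it can, and the surveys [19, 17] discuss by how much. For monotone functions under Lebesgue measure, Kiefer [16] found optimal rules on an interval. Papageorgiou [20] found the optimal rate on cubes of fixed dimension, and Hinrichs et al. [15] proved a curse of dimensionality. Our bounds hold for every finite partial order and every measure, with no dependence on a dimension (Corollary 4.5).

We use several known techniques. The clustering in Section 3.2 is the filtering of Lin and Vitter [18] and Charikar et al. [6]. Lemma 2.2 is a variant of the theorem of Batson, Spielman and Srivastava [4]. It combines extensions to two families [5], to matrix summands [11], and to dimension-free upper bounds [8, 7]; the closest statement is that of Chkifa et al. [7]. Treating a circulation as an undirected graph is familiar from the asymmetric traveling salesman problem [3], and counting large eigenvalues through a trace from small-set expansion [2]. Section 4.3 uses the round-or-cut method (see [1]) and a cycle search in the spirit of Dürr et al. [13].

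## 2 Preliminaries and Notation

The sensors $V=\{1,\dots,n\}$ have weights $\mu_i\ge0$ summing to 1, and we wish to predict $\sum_i\mu_ix_i$. An *asymmetric distance* is a function $d:V\times V\to\mathbb R$ with $d(i,i)=0$ and $d(i,l)\le d(i,j)+d(j,l)$. An assignment $\mathbf x$ is *valid* if $x_j-x_i\le d(i,j)$ for all $i,j$.

Subtracting $d(1,i)$ from each reading $x_i$ replaces $d(i,j)$ by $d(1,i)+d(i,j)-d(1,j)$. We therefore assume $d\ge0$. The *round-trip distance* is $\rho(i,j):=d(i,j)+d(j,i)$.

We write $y(A):=\sum_{j\in A}y_j$, and similarly for matrices. The symbol $\lesssim$ hides an absolute constant. Inputs are rational, and running times treat arithmetic, square roots and symmetric eigendecompositions as exact operations.

Given readings on $S\neq\emptyset$, define
$$x_i^+:=\min_{s\in S}\,(x_s+d(s,i)),\qquad x_i^-:=\max_{s\in S}\,(x_s-d(i,s)). \tag{2}$$
By the triangle inequality, these are the largest and smallest valid extensions. The best prediction is the midpoint of their averages.

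A *gap vector* has the form $h_i=|x_i-x_i'|$ with $\mathbf x,\mathbf x'$ valid, and we put $\|\mathbf h\|:=\sum_i\mu_ih_i$. The error of the best prediction is $\frac12\|\mathbf x^+-\mathbf x^-\|$. Hence the worst-case error of $S$ is
$$E(S)=\tfrac12\max\{\|\mathbf h\|:\ \mathbf h\text{ is a gap vector vanishing on }S\}.$$

A *circulation* is a non-negative flow $G$ with equal inflow and outflow at each vertex. Its cost is $\sum G_{ij}d(i,j)$.

**Proposition 2.1** *For a circulation $G$ and valid $\mathbf x$, we have $\sum G_{ij}|x_i-x_j|\le2\,\mathrm{cost}(G)$. For a gap vector $\mathbf h$, we have $\sum G_{ij}|h_i-h_j|\le4\,\mathrm{cost}(G)$ and $|h_i-h_j|\le\rho(i,j)$.*

**Proof.** The terms $G_{ij}(x_j-x_i)$ sum to zero, and their positive parts sum to at most $\mathrm{cost}(G)$. The other claims follow from $|h_i-h_j|\le|(x_j-x_i)-(x'_j-x'_i)|$, where both differences lie in $[-d(j,i),d(i,j)]$. ■

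**Lemma 2.2** *Let $v_j\in\mathbb R^q$ satisfy $\sum v_jv_j^\top=\mathrm{Id}$, and let $B_j\succeq0$ satisfy $B:=\sum B_j\preceq\mathrm{Id}$. Let $m\ge q\ge1$ be an integer and $\theta:=(m-q+1)/m$. In polynomial time, we can find weights $t_j\ge0$, at most $m$ of them non-zero, with*
$$\sum t_jB_j\preceq \mathrm{Id},\qquad \sum t_jv_jv_j^\top\succeq\frac{\theta^2}{16(1+\operatorname{tr}B/m)}\,\mathrm{Id}.$$

**Proof.** Assume $B\ne0$; otherwise the upper barrier below can be omitted. Put $\zeta=1-\theta/2$, $A=\sum t_jv_jv_j^\top$ and $Y=\sum t_jB_j$. Start with $\mathbf t=0$, $\ell=-q/\zeta$ and $u=8\operatorname{tr}B/\theta$. Each step raises $\ell$ by 1, raises $u$ by $\Delta=8/\theta$, and increases one weight, maintaining
$$A\succ\ell,\quad \operatorname{tr}(A-\ell)^{-1}\le\zeta,\qquad Y\prec u,\quad \operatorname{tr}B(u-Y)^{-1}\le\theta/8.$$

By [4, Lemma 3.4 and Claim 3.6], there are efficiently computable numbers $P_j$ with $\sum P_j\ge1-\zeta$ and the following property: if $P_j>0$, increasing $t_j$ by $1/P_j$ preserves the first two conditions.

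For the other two, let $Z=(u+\Delta-Y)^{-1}$ and
$$U_j=\frac{\operatorname{tr}(BZB_jZ)}{\Delta\operatorname{tr}(BZ^2)}+\operatorname{tr}(ZB_j).$$
Since $B\preceq\mathrm{Id}$, we have $\sum U_j\le\theta/4$. Thus some $j$ has $P_j>0$ and $P_j\ge2U_j$. For $t=1/P_j$, the bound $t\operatorname{tr}(ZB_j)\le1/2$ gives $0\prec(Z^{-1}-tB_j)^{-1}\preceq Z+2tZB_jZ$. The update therefore increases the upper potential by at most $\Delta\operatorname{tr}(BZ^2)$. Raising $u$ decreases it by at least that much.

After $m$ steps, $\lambda_{\min}(A)\ge\ell+1/\zeta\ge m\theta/2$ and $u=8(m+\operatorname{tr}B)/\theta$. Divide the weights by $u$. ■

## 3 Characterizing the Optimal Error

We first give a linear program that bounds the error of every adaptive strategy from below. We then prove a rounding theorem, from which Section 4 derives all three algorithms.

### 3.1 A linear program

Call each sensor $i$ with $\mu_i>0$ a *client*, and each sensor $j$ a *hub*. Every client sends its weight to open hubs and receives the same amount from open hubs, possibly different ones. Flow is conserved at each hub:
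$$\begin{aligned}
\mathrm{LP}_k:=\min\ &\textstyle\sum_{i,j}\mu_i\big(a_{ij}d(i,j)+b_{ij}d(j,i)\big)\\
\text{subject to }\ &\textstyle\sum_ja_{ij}=\sum_jb_{ij}=1\quad\text{for all }i,\\
&\textstyle\sum_i\mu_ia_{ij}=\sum_i\mu_ib_{ij}\quad\text{for all }j,\\
&0\le a_{ij},b_{ij}\le y_j,\qquad y(V)\le k.
\end{aligned}$$

**Theorem 3.1** *$\mathrm{LP}_k\le2E_k^{\rm ad}$. Moreover, for every non-empty $S$ with $|S|\le k$, there is a feasible solution with $\mathbf y=\mathbf 1_S$ and cost at most $2E(S)$.*

**Proof.** Move the conservation constraints into the objective, using optimal Lagrange multipliers $\xi_j$. The objective becomes
$$\textstyle\sum_{i,j}\mu_i\big(b_{ij}(\xi_j+d(j,i))-a_{ij}(\xi_j-d(i,j))\big),$$
and its minimum is still $\mathrm{LP}_k$. Thus every non-empty $S$ with $|S|\le k$ satisfies $\sum_i\mu_i(\xi_i^+-\xi_i^-)\ge\mathrm{LP}_k$. Here $\boldsymbol\xi^\pm$ are defined by (2), although $\boldsymbol\xi$ need not be valid.

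The adversary answers a query $s$ with the currently feasible value closest to $\xi_s$. We claim that $\mathbf x^+\ge\boldsymbol\xi^+$ throughout, both being computed from the sensors queried so far. If the answer is at least $\xi_s$, the new terms in (2) preserve the inequality. Otherwise the answer is $x_s^+$, which leaves $\mathbf x^+$ unchanged. Symmetrically, $\mathbf x^-\le\boldsymbol\xi^-$. The final error is therefore at least $\mathrm{LP}_k/2$.

For the second claim, apply the same argument with $\mathbf y$ fixed to $\mathbf 1_S$. ■

Fix any feasible solution, with cost $\Lambda$. Define
$$p_{ij}=\tfrac12(a_{ij}+b_{ij}),\quad u_{ij}=\min(a_{ij},b_{ij}),\quad\pi_{ij}=\mu_ip_{ij},\quad F_j=\textstyle\sum_i\pi_{ij}.$$
Thus $u_{ij}$ is the part of client $i$ served by a round trip to $j$. If $F_j>0$, let $\gamma_j(i)=\pi_{ij}/F_j$, and write $\gamma_j(g)$ for the mean of $g$ under this distribution.

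For a function $g$ on $V$, let $\mathrm{TV}(g):=\sum\pi_{ij}|g_i-g_j|$. By Proposition 2.1, valid assignments and gap vectors satisfy
$$\mathrm{TV}(\mathbf x)\le\Lambda,\qquad \mathrm{TV}(\mathbf h)\le2\Lambda. \tag{3}$$

### 3.2 Clustering the round trips

We first extract the part of the solution that behaves like symmetric $k$-median. Set $\delta=1/64$ and $\eta=\delta/16$. Start with all clients in $I$ and all hubs in $J$, and apply these rules for as long as possible:

- Delete $i$ from $I$ if $\sum_{j\in J}u_{ij}<1-\delta$.
- Delete $j$ from $J$ if $\pi(I,j)<\eta F_j$.

We call the final pair $(I,J)$ the *core*. Hubs with $F_j=0$ stay in $J$.

For $i\in I$, let $\Delta_i=\delta^{-1}\sum_ju_{ij}\rho(i,j)$, so that $\sum_{i\in I}\mu_i\Delta_i\le\Lambda/\delta$. By Markov's inequality, the hubs of $J$ within $\rho$-distance $\Delta_i$ of $i$ have $y$-mass at least $31/32$.

Scan $I$ in order of increasing $\Delta_i$. Assign $i$ to an existing center within $\rho$-distance $2\Delta_i$ if there is one. Otherwise, make $i$ a center and assign it to itself. Let $T$ be the set of centers, $I_s$ the clients assigned to $s$, and $w_s=\mu(I_s)$. Then
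$$\textstyle\sum_{s\in T}\sum_{i\in I_s}\mu_i\rho(i,s)\le2\Lambda/\delta. \tag{4}$$
Every $j\in J$ has $F_j\le\pi(I,j)/\eta$. Hence (3) and (4) give, for every gap vector,
$$\textstyle\sum_{j\in J}F_jh_j\lesssim\Lambda+\sum_{s\in T}w_sh_s. \tag{5}$$

Let $(V_s)_{s\in T}$ be the Voronoi partition under $\rho$, with ties broken arbitrarily. Distinct centers satisfy $\rho(s,s')>2\max(\Delta_s,\Delta_{s'})$, so $V_s$ contains the ball of radius $\Delta_s$ around $s$. In particular, $|T|\le2k$.

**Definition 3.2 (allocation)** *An allocation is a vector $0\le\mathbf z\le\mathbf y$ with $z(V_s)\le1$ and $z(V_s\cap J)\ge31/32$ for all $s\in T$. Its deficits are $r_s:=1-z(V_s)$, with total $D:=\sum_sr_s$. Its cost is*
$$\mathrm{cost}(\mathbf z):=\textstyle\sum_sw_s\sum_{j\in V_s}z_j\rho(s,j).$$

The balls provide an allocation $\mathbf z^0$ of cost at most $\sum_sw_s\Delta_s\le\Lambda/\delta$. If $T$ is empty, we take $\mathbf z=0$ and $D=0$.

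The rest of this section proves that the budget need only be exceeded in proportion to the deficit.

**Theorem 3.3** *Given an allocation $\mathbf z$, let $\Gamma=\Lambda+\mathrm{cost}(\mathbf z)$. In polynomial time, we can find one of the following:*

*(a) a set $S$ with $|S|\le k$ and $E(S)\lesssim\Gamma$;*

*(b) a set $T'$ with $|T|+|T'|\le k+2D$, such that every gap vector vanishing on $T'$ satisfies*
$$\|\mathbf h\|\lesssim\Gamma+\textstyle\sum_{s\in T}w_sh_s.$$

For the proof, split each hub with $0<z_j<y_j$ into an allocated copy of mass $z_j$ and an unallocated copy of mass $y_j-z_j$. Divide its flows proportionally. Both copies inherit its location, and its membership in $J$ or time of deletion from $J$. Now $z_j\in\{0,y_j\}$. The allocated hubs in $V_s$ form the *bundle* of $s$. It has mass $1-r_s$, of which at most $1/32$ lies outside $J$.

### 3.3 Counting eigenvalues

Let $X\supseteq J$ be any set of hubs. Start with all clients in $C$ and all hubs outside $X$ in $L$. Repeatedly delete from $C$ a client with $\pi(i,L)<\eta\mu_i$, or from $L$ a hub with $\gamma_j(C)<1-3\eta$. We call the remaining clients and hubs *live*.

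**Lemma 3.4** *Every gap vector satisfies*
$$\textstyle\sum_{i\notin C}\mu_ih_i+\sum_{j\notin L}F_jh_j\lesssim\Lambda+\sum_{j\in X}F_jh_j.$$

**Proof.** Let $\sigma_0=\sum_{j\in X}F_jh_j$, $\sigma_1=\sum_{i\notin C}\mu_ih_i$ and $\sigma_2=\sum_{j\notin L\cup X}F_jh_j$. A deleted client has at least half its flow outside $L$, so
$$\sigma_1/2\le\sigma_0+\sigma_2+\mathrm{TV}(\mathbf h).$$
A deleted hub $j$ shares more than $3\eta F_j$ of flow with clients deleted before it. A deleted client $i$ shares less than $\eta\mu_i$ with hubs deleted after it. Hence
$$3\eta\sigma_2\le\eta\sigma_1+\mathrm{TV}(\mathbf h).$$
Substitute the first inequality into the second and use (3). ■

On functions of the clients, with norm $\|g\|_\mu^2=\sum\mu_ig_i^2$, consider the quadratic form
$$M(g):=\textstyle\sum_{j\in L}F_j\gamma_j(g)^2.$$
It describes a random walk that moves between clients through live hubs. Its eigenvalues lie in $[0,1]$ by Jensen's inequality. Because $p_{ij}\le y_j$, its trace is $\sum_{j\in L}\sum_i\mu_ip_{ij}^2/F_j\le y(L)$.

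We will need roughly one sensor for each eigenvalue near 1. The next lemma shows that, once the core is removed, the fractional solution pays for these sensors with a constant fraction to spare.

**Lemma 3.5** *If $M$ has $q$ eigenvalues larger than $1-\eta$, then $y(L)\ge(1+2\eta)q$.*

**Proof.** Let $\phi_i\in\mathbb R^q$ list the values at $i$ of corresponding orthonormal eigenfunctions. Put $\psi_j=\gamma_j(\phi)$ for $j\in L$, and $\psi_j=0$ otherwise. Then $\sum\mu_i|\phi_i|^2=q$ and
$$0\le\textstyle\sum_{i,j}\pi_{ij}|\phi_i-\psi_j|^2=q-\sum_jF_j|\psi_j|^2\le\eta q. \tag{6}$$

Let $N_j=\sum_i\mu_i(p_{ij}-u_{ij})$ be the flow at $j$ that is not part of a round trip. Since $2p_{ij}-u_{ij}=\max(a_{ij},b_{ij})\le y_j$ and $u_{ij}\le p_{ij}$,
$$p_{ij}^2\le\tfrac12(2p_{ij}-u_{ij})(p_{ij}+u_{ij})\le\tfrac12y_j(p_{ij}+u_{ij}).$$
For $j\in L$, Bessel's inequality now gives $F_j^2|\psi_j|^2\le\sum_i\mu_ip_{ij}^2\le y_j(F_j-N_j/2)$. Therefore
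$$y_j\ge(F_j+N_j/2)|\psi_j|^2. \tag{7}$$

It remains to show that the terms $N_j$ contribute enough. For $i\notin I$, let $J_i$ be the set $J$ at the moment when $i$ was deleted from $I$. Define
$$\bar\pi_{ij}=\begin{cases}\mu_i\big(p_{ij}-u_{ij}\mathbf 1[j\in J_i]\big)&i\notin I,\\ \pi_{ij}\mathbf 1[j\in J]&i\in I.\end{cases}$$
Then $0\le\bar\pi\le\pi$, and $\sum_j\bar\pi_{ij}\ge\delta\mu_i$ for every client.

Each $j\in L$ was deleted from $J$, and the clients in $I$ at that moment shared less than $\eta F_j$ of flow with it. Hence $\sum_i\bar\pi_{ij}\le N_j+\eta F_j$. Using $|\phi_i|^2\le2|\phi_i-\psi_j|^2+2|\psi_j|^2$ and (6), we obtain
$$16\eta q\le\textstyle\sum_{i,j}\bar\pi_{ij}|\phi_i|^2\le4\eta q+2\sum_{j\in L}N_j|\psi_j|^2.$$
Summing (7) gives $y(L)\ge(1-\eta)q+3\eta q$. ■

### 3.4 Selecting hubs

Opening a hub scales up its flow, and this unbalances the circulation. We now give conditions under which the imbalance is harmless for all valid assignments simultaneously.

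For $j\in L$, let $\gamma'_j$ be $\gamma_j$ conditioned on $C$. For $i\in C$, let $\nu_i=\pi(i,L)\ge\eta\mu_i$. Define
$$Q_j(g):=\min_c\textstyle\sum_{i\in C}\pi_{ij}(g_i-c)^2,\qquad Q:=\sum_{j\in L}Q_j.$$
Then $Q(g)=\|g\|_\nu^2-\sum_{j\in L}\pi(C,j)\gamma'_j(g)^2$. Relative to $\|\cdot\|_\nu$, the subtracted form has trace at most $\sum_{j\in L}\max_{i\in C}\pi_{ij}/\nu_i\le y(L)/\eta$. Thus the span $\mathcal W$ of the eigenfunctions of $Q$ with eigenvalue at most $1/2$ has dimension at most $2y(L)/\eta$.

Let $\Lambda_j=\sum_i\mu_i(a_{ij}d(i,j)+b_{ij}d(j,i))$ be the cost at hub $j$.

**Definition 3.6 (tame)** *Non-negative weights $(t_j)_{j\in L}$ are tame if they satisfy three conditions:*

1. $\sum t_j\Lambda_j\le\Lambda$.
2. $\sum t_jF_j\gamma_j(g)^2\le\|g\|_\mu^2$ *for all $g$.*
3. $\sum t_jQ_j(g)\le Q(g)$ *for all $g\in\mathcal W$.*

All three hold for $t_j\equiv1$. Together they take the form $\sum t_jB_j\preceq\mathrm{Id}$ for block-diagonal matrices $B_j\succeq0$. The first block is omitted if $\Lambda=0$, and the third is written in a $Q$-orthonormal basis of $\mathcal W/\ker Q$. The total trace is at most $1+y(L)+\dim\mathcal W\lesssim1+y(L)$, independently of $n$.

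For a set $A$, write $\kappa_j(A)=\min(\gamma'_j(A),1-\gamma'_j(A))$.

**Lemma 3.7** *Let $\mathbf t$ be tame and $\mathbf h$ a gap vector.*

1. *For every set $A$, $\sum t_jF_j\kappa_j(A)^2\lesssim Q(\mathbf 1_A)$.*
2. *There are $e_j\ge0$ with $\sum t_jF_je_j\lesssim\Lambda$ and $\gamma_j\{i:|h_i-h_j|>e_j\}<1/5$ for all $j\in L$.*
3. $\sum t_jF_jh_j\lesssim\Lambda+\|\mathbf h\|$.

**Proof.** For the first part, write $\mathbf 1_A=g+g'$ on $C$, with $g\in\mathcal W$ and $g'$ $\nu$-orthogonal to $\mathcal W$. Extend $g'$ by zero. Then $Q(g)\le Q(\mathbf 1_A)$ and $\|g'\|_\mu^2\le2Q(\mathbf 1_A)/\eta$.

For any constant $c$, we have $\kappa_j(A)\le\gamma_j'(|\mathbf 1_A-c|)$. Take $c=\gamma'_j(g)$. Since $\gamma_j(C)\ge1/2$,
$$F_j\kappa_j(A)^2\lesssim Q_j(g)+F_j\gamma_j(|g'|)^2.$$
Multiply by $t_j$, sum, and apply conditions 2 and 3.

For the second part, first consider any function $g$ on $V$. Choosing $c=\mathbf 1[g_j>\tau]$ in the definition of $Q_j$ shows that
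$$\textstyle\int Q(\mathbf 1_{\{g>\tau\}})\,d\tau\le\mathrm{TV}(g). \tag{8}$$

Now let $\mathbf x$ be valid. Let $\alpha_j$ be the least value with $\gamma_j\{x\le\alpha_j\}\ge1/20$, and $\beta_j$ the greatest with $\gamma_j\{x\ge\beta_j\}\ge1/20$. For $\alpha_j\le\tau<\beta_j$, we have $\kappa_j(\{x>\tau\})\ge1/20-3\eta\ge1/25$. The first part, (8) and (3) therefore give
$$\textstyle\sum t_jF_j(\beta_j-\alpha_j)\lesssim\Lambda.$$

Draw a client $i$ with probability $\mu_ia_{ij}/F_j\le2\gamma_j(i)$. The event $x_i>\beta_j$ has probability below $1/10$, and the event $d(i,j)>2\Lambda_j/F_j$ has probability at most $1/2$. Some client avoids both, so $x_j\le\beta_j+2\Lambda_j/F_j$. Using $b_{ij}$ in the same way gives $x_j\ge\alpha_j-2\Lambda_j/F_j$. Hence, with $\gamma_j$-probability above $9/10$,
$$|x_i-x_j|\le\beta_j-\alpha_j+2\Lambda_j/F_j.$$
Let $e_j$ be the sum of these bounds for the two assignments defining $\mathbf h$. Condition 1 completes the second part.

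Finally, $\gamma_j\{h>\tau\}>4/5$ whenever $0\le\tau<h_j-e_j$. Thus $h_j\le e_j+2\int_0^\infty\gamma_j\{h>\tau\}^2\,d\tau$, and condition 2 gives the third part. ■

**Lemma 3.8** *We can find $T'\subseteq L$ with $|T'|\le(1-\eta/2)y(L)$ such that every gap vector vanishing on $T'$ satisfies $\|\mathbf h\|\lesssim\Lambda+\sum_{j\in X}F_jh_j$.*

**Proof.** Let $q$ and $\psi_j$ be as in Lemma 3.5. If $q=0$, take $\mathbf t=0$. Otherwise let $m=\lfloor y(L)/(1+\eta)\rfloor$. Lemma 3.5 gives $m\ge q$ and $m-q+1\ge\eta m/2$, and we also have $1+y(L)\lesssim m$.

The matrix $\sum F_j\psi_j\psi_j^\top$ is diagonal with entries in $(1-\eta,1]$. Normalize the vectors $\sqrt{F_j}\psi_j$ by its inverse square root and apply Lemma 2.2. We obtain tame weights, with support $T'$ of size at most $m$, such that $\|g\|_\mu^2\lesssim\sum t_jF_j\gamma_j(g)^2$ on the span of the $q$ eigenfunctions.

Write $\mathcal E(g)=\|g\|_\mu^2-M(g)$. The component of any $g$ orthogonal to this span has squared norm at most $\mathcal E(g)/\eta$. Applying condition 2 to that component gives, for every set $A$,
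$$\mu(A)\lesssim\textstyle\sum t_jF_j\gamma_j(A)^2+\mathcal E(\mathbf 1_A).$$

Let $\mathbf h$ vanish on $T'$, and let $A_\tau=\{h>\tau\}$. If $j\in T'$ and $\tau\ge e_j$, then $\gamma_j(A_\tau)<1/5$. In that case $\gamma_j'(A_\tau)=\kappa_j(A_\tau)$, so $\gamma_j(A_\tau)\le\kappa_j(A_\tau)+\gamma_j(A_\tau\setminus C)$. Lemma 3.7 and condition 2 yield
$$\mu(A_\tau)\lesssim\textstyle\sum_{j:\,e_j>\tau}t_jF_j+Q(\mathbf 1_{A_\tau})+\mu(A_\tau\setminus C)+\mathcal E(\mathbf 1_{A_\tau}).$$

Integrate over $\tau\ge0$. The first two terms contribute $O(\Lambda)$, and the third contributes $\sum_{i\notin C}\mu_ih_i$. For the fourth, note that
$$\mathcal E(\mathbf 1_A)=\textstyle\sum_{j\in L}\min_c\sum_i\pi_{ij}(\mathbf 1_A(i)-c)^2+\sum_{j\notin L}\pi(A,j).$$
As in (8), its integral is at most $\mathrm{TV}(\mathbf h)+\sum_{j\notin L}F_jh_j$. Lemma 3.4 finishes the proof. ■

### 3.5 Meeting the budget

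A live hub in a bundle is being asked to pay twice, once for its center and once for $T'$. If the hub carries little flow, its center can replace it. If such hubs carry much flow, some of them can replace their centers.

Let $K\ge1$ be a constant to be chosen. A hub $j$ in the bundle of $s$ is *heavy* if $F_j>Kw_sy_j$, and *light* otherwise. Let $H$ be the $y$-mass of the live heavy hubs.

**Lemma 3.9** *There is an absolute constant $c_1$, independent of $K$, with the following property. If $H\ge1/2$ and $y(L)\le4H/\eta$, we can find $R\subseteq T$ with $|R|\ge4H$ such that every gap vector satisfies*
$$\textstyle\sum_{s\in R}w_sh_s\le c_1\big(\Gamma+\|\mathbf h\|/K\big). \tag{9}$$

**Proof.** Each bundle has live heavy mass at most $1/32$. Greedily pack the live heavy hubs into $q$ groups of mass between $1/32$ and $1/16$, keeping those of each bundle together. Less than $1/32$ is left over, so $q\ge8H$.

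For a hub $j$ in group $l$, let $v_j$ be the $l$th unit vector of $\mathbb R^q$ multiplied by $\sqrt{y_j/y(\text{group }l)}$. For other live hubs, let $v_j=0$. Add one scalar block to the matrices expressing tameness, requiring
$$\textstyle\sum_s\sum_{j\in V_s\cap L}t_jz_jw_s\rho(s,j)\le\mathrm{cost}(\mathbf z).$$
The total trace is $O(q)$. Lemma 2.2 with $m=2q$ gives weights with $\sum t_jy_j\gtrsim1$ in every group.

At least $q/2$ groups contain at most three hubs of positive weight. From each, pick a hub $j$ with $t_jy_j\gtrsim1$, and put its center $s$ into $R$. These centers are distinct. Since $j$ is heavy,
$$w_sh_s\lesssim t_jy_jw_s(\rho(s,j)+h_j)\le t_jy_jw_s\rho(s,j)+t_jF_jh_j/K.$$
Sum this and apply the third part of Lemma 3.7. ■

**Proof of Theorem 3.3.** Suppose that $R\subseteq T$ satisfies (9); initially $R=\emptyset$. Let $X$ consist of $J$ and the light hubs in the bundles of $T\setminus R$. Compute $L$, $H$ and $T'$ for this $X$.

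A light hub in the bundle of $s$ has $F_jh_j\le Kw_sy_j(h_s+\rho(s,j))$. By Lemma 3.8 and (5), every gap vector vanishing on $T'$ satisfies
$$\|\mathbf h\|\le c_0\Big(\textstyle\sum_{s\in R}w_sh_s+K\Gamma+K\sum_{s\in T\setminus R}w_sh_s\Big),$$
where $c_0$ is independent of $K$. Fix $K=\max(1,2c_0c_1)$. Substituting (9) and moving $\|\mathbf h\|/2$ to the left gives
$$\|\mathbf h\|\lesssim\Gamma+\textstyle\sum_{s\in T\setminus R}w_sh_s. \tag{10}$$

We now count sensors. The bundles have total mass $|T|-D$, of which at most $H+|R|/32$ is live. Therefore $k\ge y(L)+|T|-D-H-|R|/32$, and
$$|T\setminus R|+|T'|-k\le D+H-\tfrac{31}{32}|R|-\tfrac\eta2y(L). \tag{11}$$
If the left side is at most 0, then $S=(T\setminus R)\cup T'$ gives (a). If $R=\emptyset$ and $H\le D$, then (10) and (11) give (b).

Otherwise we replace $R$ by a larger set, maintaining that $R=\emptyset$ or $|R|\ge4D$. The right side of (11) is at least 1. If $R\neq\emptyset$, this implies $H>|R|/2\ge D$. If $R=\emptyset$, we already have $H>D$. In both cases, (11) gives $2H>1+\eta y(L)/2$.

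Lemma 3.9 thus provides a set satisfying (9) of size at least $4H>\max(|R|,4D)$. We repeat with this set as $R$. This is legitimate because (9) does not refer to $X$ or $L$. There are at most $|T|$ repetitions. ■

## 4 Approximation Algorithms

In case (b) of Theorem 3.3, we must still leave $\lfloor2D\rfloor$ centers unread. We show that a center with a deficit exchanges flow with other centers, so that their readings constrain its own. All circulations on $T$ in this section have no self-loops, and $G(s)$ denotes the outflow of $s$.

**Lemma 4.1** *Let $(\mathbf y^*,a^*,b^*)$ be any feasible solution, with cost $\Lambda^*$. We can find $0\le\mathbf z^*\le\mathbf y^*$ and a circulation $G$ on $T$ such that*
$$G(s)\ge w_s(1-z^*(V_s))\ \text{ for all }s,\qquad \mathrm{cost}(\mathbf z^*)+\mathrm{cost}(G)\le2\Lambda^*+256\Lambda.$$

**Proof.** View the solution as a circulation on the bipartite graph of clients and hubs, and decompose it into cycles. Discard the cycles that miss $I$, and cut the others at the vertices of $I$. Extend each resulting path at both ends to the assigned centers. By (4), the weighted walks have total cost at most $\Lambda^*+128\Lambda$. Weight $w_s$ starts and ends at each center $s$.

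Treat a walk from $s$, with first hub $j$, as follows.

- If it ends at $s'\ne s$, add its weight to $G_{ss'}$.
- If it returns to $s$ and $j\in V_s$, add its weight divided by $w_s$ to $z_j^*$. Its length is at least $\rho(s,j)$.
- If it returns to $s$ and $j\in V_{s'}$ with $s'\neq s$, add its weight to both $G_{ss'}$ and $G_{s's}$. Here $\rho(s,s')\le2\rho(s,j)$.

This gives a circulation with the required outflows, and at most doubles the cost. For $j\in V_s$, we have $z_j^*\le\sum_{i\in I_s}\mu_ia^*_{ij}/w_s\le y_j^*$. ■

**Lemma 4.2** *Let $G$ be a circulation on $T$, and let $\omega\ge0$ be supported on centers with positive outflow. We can find $R\subseteq\operatorname{supp}\omega$ with $\omega(R)\ge\omega(T)/8$ such that every gap vector vanishing on $T\setminus R$ satisfies $\sum_{s\in R}G(s)h_s\le32\,\mathrm{cost}(G)$.*

**Proof.** Choose a uniformly random subset $A$ of the support. Let $\theta_s$ be the fraction of the outflow of $s$ that ends outside $A$. The expectation of $\sum_{s\in A}\omega_s\theta_s$ is at least $\omega(T)/4$, and the method of conditional expectations finds a set attaining this bound. Take $R=\{s\in A:\theta_s\ge1/8\}$ and apply Proposition 2.1. ■

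### 4.1 Two rounds

**Theorem 4.3** *For every asymmetric distance, all weights and every $k\ge1$,*
$$\tfrac12\mathrm{LP}_k\le E_k^{\rm ad}\lesssim\mathrm{LP}_k.$$
*A polynomial-time algorithm achieves the upper bound by reading at most $k$ sensors in two rounds.*

**Proof.** The lower bound is Theorem 3.1. Build the core from an optimal solution, so that $\Lambda=\mathrm{LP}_k$, and apply Lemma 4.1 to the same solution. In each cell, raise $\mathbf z^0$ toward $\max(\mathbf z^0,\mathbf z^*)$, stopping if the mass reaches 1. The resulting allocation has cost $O(\Lambda)$ and satisfies $G(s)\ge r_sw_s$.

Apply Theorem 3.3. In case (a), we are done. In case (b), Lemma 4.2 with $\omega_s=r_s$ gives a set $R$ with
$$\textstyle\sum_{s\in R}16r_s\ge2D,\qquad\sum_{s\in R}r_sw_sh_s\lesssim\Lambda \tag{12}$$
for every gap vector vanishing on $T\setminus R$.

In the first round, read $T'\cup(T\setminus R)$ and compute $\mathbf h=\mathbf x^+-\mathbf x^-$. Let $U$ consist of the $\lfloor2D\rfloor$ centers in $R$ with the smallest values of $w_sh_s$. The coefficients $16r_s$ lie in $[0,1]$ and sum to at least $2D$. Hence $U$ exists, and
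$$\textstyle\sum_{s\in U}w_sh_s\le\sum_{s\in R}16r_sw_sh_s\lesssim\Lambda.$$

In the second round, read $R\setminus U$. At most $k$ sensors have been read. The final gap vector is at most $\mathbf h$ and vanishes on $T'\cup(T\setminus U)$. By (b), its norm is $O(\Lambda)$. ■

### 4.2 One round with additional sensors

**Theorem 4.4** *For $0<\varepsilon\le1$, we can find in polynomial time a set $S$ with $|S|\le(1+\varepsilon)k$ and $E(S)\lesssim E_k^{\rm ad}/\varepsilon$.*

*For $1/k\le\varepsilon\le1/2$, there is an instance in which every set of at most $(1+\varepsilon)k$ sensors has error at least $E_k^{\rm ad}/(4\varepsilon)>0$.*

**Proof.** Follow the preceding proof up to (12). Let $U=\{s\in R:r_s\ge\varepsilon/32\}$. Since $|T|\le2k$,
$$|U|\ge\textstyle\sum_{s\in U}16r_s\ge2D-\varepsilon k.$$
Thus $S=T'\cup(T\setminus U)$ has the required size. Every gap vector vanishing on $S$ has $\sum_{s\in U}w_sh_s\lesssim\Lambda/\varepsilon$ by (12), and (b) gives the error bound.

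For the lower bound, take the chain (1) with uniform weights and $n=\lfloor(1+\varepsilon)k\rfloor+1$. A fixed set misses some sensor. The adversary can place a jump of height 1 there, which forces error at least $1/(2n)$.

An adaptive strategy first reads the odd-numbered sensors. The feasible intervals of the $\lfloor n/2\rfloor$ other sensors then have total length at most 1. The strategy skips the $n-k\le\lfloor n/2\rfloor$ shortest intervals and reads the rest. Its error is at most
$$\frac{n-k}{\lfloor n/2\rfloor}\cdot\frac1{2n}\le\frac{4\varepsilon}{2n}.$$
The readings $x_i=i/n$ show that $E_k^{\rm ad}>0$. ■

Taking $\varepsilon=1/(k+1)$ in the first part and $\varepsilon=1/k$ in the second shows that the largest possible ratio $E_k/E_k^{\rm ad}$ is $\Theta(k)$.

**Corollary 4.5** *Consider integrating monotone functions with values in $[0,1]$ over any finite partial order with any probability measure. The best worst-case error of $k$ deterministic adaptive evaluations is achieved, up to an absolute constant, by $k+1$ evaluations in two rounds, and also by $2k+2$ fixed nodes. Both rules can be computed in polynomial time.*

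**Proof.** Add a least element $0$ of weight zero. Set $d(i,j)=0$ if $j\preceq i$, and $d(i,j)=1$ otherwise. Then $\mathbf x$ is valid exactly when $i\mapsto x_i-x_0$ is monotone with values in $[0,1]$. A rule with $k$ evaluations gives a strategy with $k+1$ readings. Apply Theorems 4.3 and 4.4 with this budget. ■

### 4.3 One round with $k$ sensors

The chain shows that $\mathrm{LP}_k$ can be smaller than $E_k$ by a factor of order $k$. We therefore strengthen the program with inequalities found during rounding.

Say that $Z\subseteq T$ has *price at most $\beta$* if some circulation on $T$ of cost at most $\beta$ has $G(s)\ge w_s$ for all $s\in Z$. Adding circulations shows that prices are subadditive.

**Lemma 4.6** *Given $U\subseteq T$, $\beta\ge0$ and $q>0$, a polynomial-time algorithm does one of the following:*

1. *It finds at least $q/2$ elements of $U$, with a circulation showing that their price is $O(\beta\log(k+1))$.*
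2. *It correctly reports that every subset of $U$ of price at most $\beta$ has fewer than $q$ elements.*

**Proof.** For each integer power of two $W$, let $U_W=\{s\in U:W\le w_s<2W\}$. We consider only non-empty classes.

Suppose that $Z^*\subseteq U$ has at least $q$ elements and price at most $\beta$. Decompose its circulation into at most $|T|^2$ simple cycles. Form a circulation $G^W$ by discarding each cycle of weight below $W/(2|T|^2)$ and capping the other weights at $W$. Each center in $Z^*\cap U_W$ retains outflow at least $W/2$. A cycle of weight $g$ contributes total weight at most $\ell g$ over all $W$, where $\ell=4+2\log_2|T|$. Hence
$$\mathrm{cost}(G^W)\le\beta,\qquad\textstyle\sum_W\mathrm{cost}(G^W)\le\ell\beta.$$

Scale $G^W$ by $2/W$. By the integrality of minimum-cost circulations, an integral circulation of no greater cost visits all of $Z^*\cap U_W$. Shortcut an Euler tour of each component. This gives a permutation $\sigma_W^*$ of $T$ that moves all these centers and satisfies $W\sum_sd(s,\sigma_W^*(s))\le2\,\mathrm{cost}(G^W)$.

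The algorithm maintains permutations $\sigma_W$, initially the identity. Its *score* is the number of centers $s\in U_W$ moved by $\sigma_W$, summed over $W$. For each $W$, it builds an exchange graph on $T$ in which the arc $s\to s'$ gives $s$ the image $\sigma_W(s')$. The arc has *charge* $Wd(s,\sigma_W(s'))\ge0$. Its *gain*, in $\{-1,0,1\}$, is the change in the contribution of $s$ to the score. Applying a simple cycle changes the score by the cycle's gain, and increases $W\sum_sd(s,\sigma_W(s))$ by at most its charge.

While the score is below $q/2$, the cycles of the permutations $\sigma_W^{-1}\sigma_W^*$ have total gain above $q/2$ and total charge at most $2\ell\beta$. Each has charge at most $2\beta$. So one of them has
$$\text{gain}\ge1,\qquad\text{charge}\le\min\big(2\beta,\ (4\ell\beta/q)\cdot\text{gain}\big).$$
Dynamic programming over endpoints, number of arcs and gain finds a closed walk of at most $|T|$ arcs with this property. Since charges are non-negative, one of its simple cycles has the property as well. The algorithm applies that cycle. If there is no such walk, $Z^*$ cannot exist.

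When the score first reaches $q/2$, the total charge is at most $2\ell\beta+2\beta$. Sending flow $2W$ around the non-trivial cycles of each $\sigma_W$ gives the required circulation. ■

**Theorem 4.7** *In polynomial time, we can find a set $S$ with $|S|\le k$ and $E(S)\lesssim E_k\log(k+1)$.*

**Proof.** Let $S^*$ be optimal, and let $\beta$ be a guess for $2E_k$. We describe a procedure that takes a feasible solution of cost $\Lambda\le\beta$. It either returns at most $k$ sensors with error $O(\beta\log(k+1))$, or returns an inequality violated by $\mathbf y$. If $\beta\ge2E_k$, that inequality holds for $\mathbf 1_{S^*}$.

Build the core and the centers from the given solution, and put $\beta'=516\beta$. For the analysis, suppose $\beta\ge2E_k$, and apply Lemma 4.1 to the solution for $S^*$ from Theorem 3.1. The set $Z^*=\{s:z^*(V_s)\le1/2\}$ has price at most $\beta'$. Every other cell meets $S^*$, and
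$$\textstyle\sum_{s\notin Z^*}w_s\,\rho(s,S^*\cap V_s)\le\beta'. \tag{13}$$

The procedure starts with $\mathbf z=\mathbf z^0$ and repeats the following steps.

*Step 1.* If $D<1/2$, apply Theorem 3.3 and stop. In case (b), return $T\cup T'$, which has at most $k$ elements.

*Step 2.* Starting from $Z=\emptyset$, apply Lemma 4.6 to $T\setminus Z$ with price $\beta'$ and $q=D/8$, and add the resulting centers to $Z$. Repeat until $|Z|\ge16D$ or the second outcome occurs. There are at most 256 successful calls, so $Z$ has price $O(\beta\log(k+1))$.

If $|Z|\ge16D$, Lemma 4.2 with $\omega=\mathbf 1_Z$ gives $R\subseteq Z$ with $|R|\ge2D$. Apply Theorem 3.3 and stop. In case (b), return $T'\cup(T\setminus R)$. This set has at most $k$ elements and error $O(\Gamma+\beta\log(k+1))$.

*Step 3.* Otherwise, $|Z|<16D$ and $|Z^*\setminus Z|<D/8$. Define
$$N_s=\{j\in V_s:w_s\rho(s,j)\le8\beta'/D\},\qquad U=\{s\in T\setminus Z:y(N_s)<1\}.$$
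By (13), $S^*$ misses $N_s$ for at most $D/8$ centers outside $Z^*$. Hence $\mathbf 1_{S^*}$ satisfies
$$\textstyle\sum_{s\in U}(1-y(N_s))\le\lfloor D/4\rfloor. \tag{14}$$
If $\mathbf y$ violates (14), return this inequality.

*Step 4.* For each $s\notin Z$, raise $\mathbf z$ on $N_s$ until $z(V_s)=1$ or $\mathbf z=\mathbf y$ on $N_s$. At most $D$ mass is added, so the cost grows by at most $8\beta'$. By (14), the new deficit is at most $D/4+|Z|/32\le3D/4$.

Initially $D\le k/16$, so there are $O(\log(k+1))$ repetitions. Thus $\Gamma\lesssim\beta\log(k+1)$ throughout, as required.

Use this procedure as a separation oracle in the ellipsoid method [14], on the feasible solutions of cost at most $\beta$. The inequalities (14) have polynomial encoding length. In polynomial time, we either obtain a sensor set or find that the accumulated constraints are infeasible. The latter is impossible when $\beta\ge2E_k$.

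Finally, try $\beta=2^l\,\mathrm{LP}_k$ for $l=0,1,\dots$. Theorem 3.1 and the proof of Theorem 4.4 give $\mathrm{LP}_k\le2E_k\lesssim k\,\mathrm{LP}_k$. We therefore succeed within $O(\log(k+1))$ guesses, with $\beta\le4E_k$. ■

## 5 Conclusions

We have shown that a $k$-median program with flow conservation at the centers describes the optimal error under asymmetric distances, up to a constant factor. Adaptivity can be worth a factor of order $k$. Up to a constant, all of that benefit is recovered by a second round of readings, or by increasing the budget by any fixed percentage.

Two questions remain. First, for a fixed set of $k$ sensors, we do not know whether $O(\log k)$ can be improved to a constant. The main obstacle in our approach is Lemma 4.6, which treats centers of different weights separately. Second, our constants are very large, and we have not evaluated the algorithms on data. The linear program is easy to solve and certifies a lower bound for any deployment, so it would be useful to know the true worst-case ratio between its value and the optimal adaptive error.
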